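\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{fact}[lem]{Fact}
\newtheorem{claim}[lem]{Claim}
\newtheorem{remark}[lem]{Remark}
\renewcommand{\paragraph}[1]{\vspace{3pt}\noindent\textbf{#1}}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\dis}{\mathsf{dis}}
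\newcommand{\vc}{\mathsf{VC}}
\newcommand{\dir}{\mathsf{dir}}
\newcommand{\dec}{\mathsf{Dec}}
\newcommand{\hash}{\mathsf{hash}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Answering Classification Queries\\ After the Private Data Is Deleted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholds and halfspaces over the reals cannot be learned with differential privacy, yet any number of classification queries about them can be answered privately. Existing distribution-free algorithms for this need a curator who still holds the training set when the first queries, or other public data, arrive. We ask whether the curator can instead publish one private summary, before seeing anything else, and delete the data. An analyst must then label her queries using only the summary and the unlabeled queries she has seen so far.

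We show that this is possible for halfspaces in $\R^d$, in the agnostic model and under every distribution. With pure $\eps$-differential privacy, $\poly(d/\alpha)/\eps$ private examples and $\poly(d/\alpha)$ unlabeled queries give excess error $\alpha$. No margin or bound on precision is needed. Polynomial bounds also hold for constant-depth ReLU networks, and finite bounds hold for every class definable in an o-minimal structure. For classes over countable domains we characterize the sample complexity up to a polynomial, and show that pure and approximate privacy have the same power. Finally, we construct a class of VC-dimension two for which no private summary is useful, even to an analyst who knows the distribution of the queries exactly.
\end{abstract}

\section{Introduction}

In this paper, we study whether privately answering classification queries requires the private data and the queries ever to be in the same place. A curator holds a training set $S$ of $n$ examples, drawn i.i.d.\ from an unknown distribution $\cD$ over $\cX\times\{0,1\}$. An analyst has a stream of unlabeled queries drawn from the marginal $\cD_\cX$. She wants labels whose error is within $\alpha$ of the best error in a class $\cH$. Everything she receives must be differentially private with respect to $S$.

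The simplest arrangement is for the curator to publish a classifier. This is possible exactly when $\cH$ has finite Littlestone dimension \cite{BNSV15,ALMM19,BLM20}, which excludes even thresholds on the line. Nandi and Bassily \cite{NB20}, improving on \cite{BTT18}, gave for every VC class a \emph{universal} algorithm, which answers any number of queries from a training set of fixed size. Their algorithm collects about $\vc(\cH)/\alpha$ queries and then returns to $S$, using these queries as public data. The curator must therefore keep the sensitive data until an analyst appears, and the analyst must show her queries to the curator.

We ask whether the two steps can be done in the opposite order. The curator, who has no public data, publishes a private \emph{summary} of $S$ and deletes $S$. Afterwards, any number of analysts turn the summary into a classifier, each using her own unlabeled queries. For thresholds this is easy. The curator publishes the fraction of points that should be labeled $1$, and the analyst finds the matching quantile of her queries. Thus a threshold that cannot be named privately can still be named \emph{relative to} $\cD_\cX$. For halfspaces it is much less clear what should replace the quantile. The two parties' samples need have no point in common, and $\cD_\cX$ may concentrate on arbitrarily thin sets, at arbitrarily many scales, in locations that cannot be published.

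\subsection*{Main results}
Call a class \emph{publishable} if, for every $\alpha$, this can be done with pure differential privacy and finite sample sizes (Definition~\ref{def:scheme}).
\begin{itemize}[leftmargin=*]
\item \textbf{Halfspaces are publishable with polynomial sample sizes} (Theorem~\ref{thm:half}). For affine halfspaces in $\R^d$, an $\eps$-differentially private summary of $\poly(d/\alpha)/\eps$ examples, together with $\poly(d/\alpha)$ unlabeled queries, yields a halfspace with excess error $\alpha$ under every distribution. Polynomial bounds follow for constant-degree polynomial thresholds, threshold circuits, and constant-depth ReLU networks with arbitrary real weights (Corollary~\ref{cor:nets}).

\item \textbf{Every class definable in an o-minimal structure is publishable} (Theorem~\ref{thm:omin}). This includes all semialgebraic classes, and neural networks of any fixed architecture with ReLU or sigmoid units.

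\item \textbf{A characterization} (Theorem~\ref{thm:equiv}). Over a countable domain, a VC class has private summaries if and only if it has finite random \emph{codebooks}. These are lists of unsupervised rules, one of which recovers the target from unlabeled data. The two sample complexities are polynomially related. In particular, approximate privacy gives at most a polynomial advantage over pure privacy, and every Littlestone class is publishable. In ordinary private learning the gap between the two notions of privacy can be infinite \cite{BNS13b}.

\item \textbf{Some VC classes require the curator to wait} (Theorem~\ref{thm:lower}). There is a class of VC-dimension two for which every $(\eps,\delta)$-private summary of $n$ examples leaves error at least $\frac12-6\sqrt{n\delta}$. This holds for every finite $\eps$, in the realizable setting, and even if the analyst knows $\cD_\cX$.
\end{itemize}
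Over countable domains, the publishable classes therefore lie strictly between the privately learnable classes and the classes that admit private prediction. All our results concern sample complexity. We do not claim computational efficiency, and our polynomials have large degree.

\paragraph{Techniques: }
For halfspaces, the summary describes a path of linear coordinate systems. The path starts at the standard one, and ends at one in which the target has a large margin on most points. The matrices on this path may have arbitrarily large entries, so they cannot be published. We publish only what the normalized data \emph{looks like} in each of them, and the analyst searches for a path along which her own data looks the same. The main step is a rigidity lemma. It says that two triangular coordinate systems which are roughly aligned, and in which the data looks the same, are aligned much more precisely. So the analyst's error does not accumulate along the path. The reason is dynamical: the orbits of a matrix with positive eigenvalues have length $O(d)$ on the sphere, so the matrix cannot move many points while preserving their distribution.

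The endpoint of the path is a scatter $M$-estimator \cite{KT91}, a relative of Forster's transform \cite{For02}. Such transforms were used to create margins in \cite{DKT21}. The lower bound combines random walks on high-girth expanders with a concentration phenomenon discovered by Kalton and Randrianarivony \cite{KR08}.

\subsection*{Related work}
The closest works are \cite{NB20} and those on \emph{semi-private learning} \cite{BNS13b,ABM19}. A semi-private learner for a class of VC-dimension $d$ uses $\tilde O(d/\alpha)$ public unlabeled points to build a finite cover, and then selects from the cover using $\tilde O(d/\alpha^2+d/(\eps\alpha))$ private examples. Our schemes are semi-private learners that use the public points only in post-processing. The lower bound of \cite{ABM19} therefore applies to them: for a class of infinite Littlestone dimension, the analyst needs $\Omega(1/\alpha)$ unlabeled points. Theorem~\ref{thm:lower} shows that the upper bound of \cite{ABM19} has no counterpart for general VC classes in our setting.

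Private prediction was formalized in \cite{DF18,BTT18}. Later work gave nearly optimal bounds for one query \cite{DF20,LWY25}, protected the queries of an unending stream \cite{NNSY23}, and handled adversarial streams \cite{Yan26}. All of these algorithms process queries with access to a secret state derived from $S$. In our schemes no secret state remains and the queries never leave the analyst. In exchange, her answers become accurate only after an initial batch of queries.

\paragraph{Other related works: }
Codebooks are an analogue of the probabilistic representations that characterize pure private learning \cite{BNS13a}, with unsupervised rules in place of hypotheses. Identifying a halfspace by a few expectations goes back to Chow \cite{Cho61}, but under an arbitrary distribution no fixed precision suffices for Chow's parameters. Public unlabeled data is used in \cite{SXW22} to learn halfspaces from non-interactive locally private reports, under distributional assumptions. Communication between parties whose priors agree only approximately is studied in \cite{JKKS11,HS14}. The distributed learners of \cite{KLMY19} handle infinite domains by transmitting examples, which privacy forbids.

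\section{Preliminaries}

\paragraph{Notation: }
We write $\err(h;\cD)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$, $\dis(h,h';\cD_\cX)=\Pr_{x\sim\cD_\cX}[h(x)\neq h'(x)]$, and $\gamma=\inf_{h\in\cH}\err(h;\cD)$. A distribution is \emph{realizable} if some $h\in\cH$ has error zero. Norms are Euclidean or operator norms, $\preceq$ is the semidefinite order, and $\tv$ is total variation distance. For $x\neq0$ we put $\dir(x)=x/\|x\|$, so that
\begin{equation}\label{eq:dir}
\|\dir(x)-\dir(x')\|\le 2\|x-x'\|/\|x\|.
\end{equation}
As usual, we suppress questions of measurability.

\begin{defn}[Differential privacy \cite{DMNS06}]
An algorithm $\cA$ is $(\eps,\delta)$-differentially private if $\Pr[\cA(S)\in O]\le e^\eps\Pr[\cA(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one entry. Privacy is \emph{pure} if $\delta=0$.
\end{defn}

\begin{defn}[Private summary scheme]\label{def:scheme}
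An $(\eps,\delta,\alpha,n,m)$-\emph{scheme} for $\cH$ consists of a publisher $\cA$, which maps $n$ labeled examples to a summary, and a decoder $\cB$, which maps a summary and $m$ unlabeled points to a classifier, such that:
\begin{enumerate}
\item $\cA$ is $(\eps,\delta)$-differentially private.
\item For every $\cD$, with independent $S\sim\cD^n$ and $T\sim\cD_\cX^m$, we have $\E\,\err(\cB(\cA(S),T);\cD)\le\gamma+\alpha$.
\end{enumerate}
We write $m=\infty$ if $\cB$ is given $\cD_\cX$ itself in place of $T$. In the \emph{realizable setting}, the second condition is required only for realizable $\cD$. A class is \emph{publishable} if for all $\eps,\alpha>0$ it has an $(\eps,0,\alpha,n,m)$-scheme with $n$ and $m$ finite.
\end{defn}

\subsection{Tools from previous work}

\begin{fact}[Sign patterns \cite{War68,GJ95}]\label{fact:signs}
Any $s\ge k$ real polynomials of degree at most $r\geq 1$ in $k$ variables take at most $(8ers/k)^k$ sign patterns in $\{-,0,+\}^s$.
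\end{fact}

\begin{fact}[{\cite[Chapter 3]{BLS99}}]\label{fact:om}
If $a_1,\dots,a_s$ span $\R^d$, the signs of all determinants $\det(a_{i_1},\dots,a_{i_d})$ determine the set $\{(\sgn\ip{a_i}{z})_{i\le s}:z\in\R^d\}$.
\end{fact}

\begin{fact}[Uniform convergence by symmetrization \cite{VC71}]\label{fact:uc}
Suppose a family of functions $\cX\to[0,W]$ has at most $\Pi$ restrictions to any $2m$ points. With probability at least $1-\beta$ over $m$ i.i.d.\ points, every function in the family has empirical mean within $O(W\sqrt{\log(2\Pi/\beta)/m})$ of its expectation.
\end{fact}

\section{Private Summaries for Halfspaces}

\subsection*{Overview}
Section~\ref{sec:reduction} removes privacy and label noise from the problem. What remains is to give every halfspace a short name, relative to $\cD_\cX$, that can be decoded from an unlabeled sample. Section~\ref{sec:codebook} constructs these names from two lemmas. One provides a short path of coordinate systems, and the other lets the decoder follow it. They are proved in Sections~\ref{sec:path} and~\ref{sec:rigid}.

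\subsection{From codebooks to private summaries: A generic reduction}\label{sec:reduction}

\begin{defn}[Codebook]
An $(\alpha,b,m)$-\emph{codebook} for $\cH$ is a list of at most $2^b$ rules $\dec_c:\cX^m\to\{0,1\}^\cX$, indexed by \emph{codewords} $c$, such that for every $\cD_\cX$ and every $h\in\cH$,
\[
\min_c\ \E_{T\sim\cD_\cX^m}\,\dis(\dec_c(T),h;\cD_\cX)\le\alpha .
\]
A \emph{random} codebook is a fixed distribution over lists of this size for which the minimum is at most $\alpha$ in expectation, for every $\cD_\cX$ and $h$.
\end{defn}

\begin{algorithm}[H]
\caption{$\cA_{\mathsf{Publish}}$: Private selection of a codeword}\label{alg:publish}
\begin{algorithmic}[1]
\REQUIRE Private dataset $S$ of size $k(m+1)$, a codebook, privacy parameter $\eps$.
\STATE If the codebook is random, draw the list of rules and publish it.
\STATE Split $S$ into $k$ blocks of $m+1$ examples.
\STATE Let $\mathsf{loss}(c)$ be the number of blocks in which $\dec_c$, applied to the first $m$ feature-vectors, misclassifies the last example.
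\STATE Publish $c$ with probability proportional to $\exp(-\eps\,\mathsf{loss}(c)/2)$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:reduction}
Algorithm~\ref{alg:publish} is $(\eps,0)$-differentially private. Let $e(c)=\E_T\,\err(\dec_c(T);\cD)$. For some $k=O\big((b+\log\frac2\beta)(\frac1{\alpha^2}+\frac1{\eps\alpha})\big)$, its output satisfies $e(c)\le\min_{c'}e(c')+\alpha$ with probability at least $1-\beta$. With $\beta=\alpha$, a possibly random $(\alpha,b,m)$-codebook thus gives an $(\eps,0,3\alpha,k(m+1),m)$-scheme.
\end{lem}
\begin{proof}
The list of rules is independent of $S$, so fix it. Changing one example changes each loss by at most one. The last step is therefore the exponential mechanism \cite{MT07}. It is $(\eps,0)$-private, and with probability $1-\beta/2$ it selects a loss within $\frac2\eps\ln(2^{b+1}/\beta)\le\alpha k/3$ of the minimum. Each $\mathsf{loss}(c)$ is binomial with mean $k\,e(c)$. By Hoeffding's inequality and a union bound, all losses are within $\alpha k/3$ of their means with probability $1-\beta/2$. This gives the bound on $e(c)$. Finally, $\E\min_{c'}e(c')\le\gamma+\alpha$ by the triangle inequality and the definition of a codebook.
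\end{proof}

\begin{remark}[Answering a stream of queries]
With a deterministic codebook, $e(c)\le\gamma+2\alpha$ with probability $1-\beta$. The analyst can cut her stream into batches of $m$ queries and label each batch online, using $\dec_c$ applied to the previous batch. Given $c$, the error rate of each batch after the first has mean $e(c)$, and the rates of batches of equal parity are independent. By Hoeffding's inequality, a stream of any length exceeding $O(m\log(2/\beta)/\alpha^2)$ has average error at most $\gamma+3\alpha$ with probability $1-2\beta$. This is the notion of accuracy used in \cite{NB20}.
\end{remark}

\subsection{A codebook for halfspaces}\label{sec:codebook}

Append a coordinate $1$ to every feature-vector, and let $d\geq2$ now denote the resulting dimension. All feature-vectors are then nonzero, and we write $h_w(x)=\ind(\ip wx\ge0)$. Given $\alpha\in(0,1)$, set
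\[
\kappa=\frac{\alpha}{4d},\qquad \chi=d\sqrt{2/\kappa},\qquad \rho=\frac{\kappa}{48\chi},\qquad \Gamma=8\chi,\qquad K=(20\chi)^{2d}.
\]
Let $N$ be the least positive integer for which $W=5d^2+4d\log_2(8d\Gamma N)$ satisfies $W/N\le\rho/2$, and set
\[
\zeta=\frac{1}{32d^2\Gamma^2N(2K)^N}.
\]
The quantities $1/\rho$, $N$, $W$ and $\log(1/\zeta)$ are all at most $\poly(d/\alpha)$. Also $\zeta\le 1/(2N)\le\rho/4$.

\paragraph{Quantization: }
Let $\cC$ be a $(\zeta/2)$-net of the unit sphere with $|\cC|\le(6/\zeta)^d$. Partition the sphere into cells according to the signs of $\ip az$ for $a\in\cC$. Every cell has diameter at most $\zeta$. Indeed, if $\|z-z'\|>\zeta$, a net point nearest to $\dir(z-z')$ has positive inner product with $z$ and negative inner product with $z'$. Let $Q$ contain one point of each cell, and let $q(x)\in Q$ represent the cell of $\dir(x)$. By Fact~\ref{fact:signs}, $\log|Q|\le\poly(d/\alpha)$.

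\paragraph{Frames: }
A \emph{frame} is a lower triangular $d\times d$ matrix with positive diagonal. Frames form a group. For a distribution $\mu$ on $\R^d\setminus\{0\}$, define the pseudometric
\[
\Delta_\mu(A,A')=\E_{x\sim\mu}\|q(Ax)-q(A'x)\| ,
\]
and call a frame $A$ \emph{spread} for $\mu$ if $\E_\mu[\dir(Ax)\dir(Ax)^\top]\succeq\kappa I$. For $f:Q\to\R$, write $\mu_A(f)=\E_\mu f(q(Ax))$. Let $\mu_0$ be the uniform distribution on the standard basis $e_1,\dots,e_d$.

\begin{lem}[Short path]\label{lem:path}
Let $\mu=\frac12\cD_\cX+\frac12\mu_0$, and let $w$ be a unit vector with $\mu(\ip wx=0)=0$. Let $R=\lceil12d^2/\rho\rceil$. There are frames $A_0=I,A_1,\dots,A_R$, all spread for $\mu$, such that $\Delta_\mu(A_{t-1},A_t)\le\rho$ for every $t$. Moreover, $u=\dir(A_R^{-\top}w)$ satisfies
\[
\mu\big(|\ip{u}{\dir(A_Rx)}|<\sqrt\kappa\big)\le\alpha .
\]
\end{lem}

\begin{lem}[Rigidity]\label{lem:rigid}
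There is a family $\cF$ of functions $Q\to[0,W]$, depending only on $d$ and $\alpha$, with $\log|\cF|\le\poly(d/\alpha)$ and the following property. For every distribution $\mu$ and all frames $A,A'$, if $A$ is spread for $\mu$ and $\Delta_\mu(A,A')\le5\rho$, then
\[
\Delta_\mu(A,A')\le\frac\rho2+\max_{f\in\cF}|\mu_A(f)-\mu_{A'}(f)| .
\]
\end{lem}

Put $\eta=\rho/8$ and $J=\lceil W^2\ln(4|\cF|)/\eta^2\rceil$. For a list $p\in Q^J$, let $p(f)$ be the average of $f$ over $p$. A codeword is a tuple $c=(p_1,\dots,p_R,v)$ with each $p_t\in Q^J$ and $v\in Q$. Its rule is Algorithm~\ref{alg:dec}.

\begin{algorithm}[H]
\caption{$\dec_c$: Decoding a halfspace from unlabeled queries}\label{alg:dec}
\begin{algorithmic}[1]
\REQUIRE Codeword $c=(p_1,\dots,p_R,v)$, unlabeled sample $T$ of size $m$.
\STATE Let $\hat\mu$ be the equal mixture of $\mu_0$ and the empirical distribution of $T$.
\STATE Find frames $A'_0=I,A'_1,\dots,A'_R$ such that, for all $t\in\{1,\dots,R\}$ and $f\in\cF$, \label{step:search}
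\[
\Delta_{\hat\mu}(A'_{t-1},A'_t)\le2\rho\qquad\text{and}\qquad|\hat\mu_{A'_t}(f)-p_t(f)|\le2\eta .
\]
\STATE Output $x\mapsto\ind(\ip{v}{A'_Rx}\ge0)$. If no such frames exist, output any halfspace.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:half}
Algorithm~\ref{alg:dec} defines a $(6\alpha,b,m)$-codebook for halfspaces with $b,m\le\poly(d/\alpha)$. Consequently, for all $\eps,\alpha\in(0,1)$, affine halfspaces in $\R^d$ have an $(\eps,0,\alpha,n,m)$-scheme with
\[
n\le\frac{\poly(d/\alpha)}{\eps}\qquad\text{and}\qquad m\le\poly(d/\alpha).
\]
Its summary has $\poly(d/\alpha)$ bits, and its decoder outputs a halfspace.
\end{thm}
\begin{proof}
Codewords have $b=(RJ+1)\lceil\log_2|Q|\rceil\le\poly(d/\alpha)$ bits. Fix $\cD_\cX$ and an open or closed halfspace $h$, and put $\mu=\frac12\cD_\cX+\frac12\mu_0$. Shift the offset of $h$ slightly so that its boundary has $\cD_\cX$-measure zero, and then apply a small random perturbation. This gives a unit vector $w$ with $\dis(h,h_w;\cD_\cX)\le\alpha$ and $\mu(\ip wx=0)=0$. Take $A_0,\dots,A_R$ and $u$ from Lemma~\ref{lem:path}.

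By Hoeffding's inequality, applied to $J$ independent copies of $q(A_tx)$, there is a list $p_t$ with $|p_t(f)-\mu_{A_t}(f)|\le\eta$ for all $f\in\cF$. We use the codeword $(p_1,\dots,p_R,q(u))$.

Consider all functions $x\mapsto f(q(Ax))$ and $x\mapsto\|q(Ax)-q(A'x)\|$. Their values on $2m$ given points are determined by $f$ and by the signs of $4m|\cC|$ linear forms in the entries of $(A,A')$. By Fact~\ref{fact:signs}, they have at most $(|\cF|+1)\cdot O(m|\cC|)^{2d^2}$ restrictions to these points. By Fact~\ref{fact:uc}, for some $m\le\poly(d/\alpha)$ the following holds with probability at least $1-\alpha$:
\[
|\hat\mu_A(f)-\mu_A(f)|\le\eta,\qquad|\Delta_{\hat\mu}(A,A')-\Delta_\mu(A,A')|\le\eta\qquad\text{for all }A,A',f .
\]
Assume this event. Then $A_0,\dots,A_R$ is feasible in Step~\ref{step:search}, so the search returns some frames $A'_0,\dots,A'_R$.

We show by induction that $\Delta_\mu(A_t,A'_t)\le\rho$. For $t=0$ the frames are equal. If the bound holds for $t-1$, then
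\[
\Delta_\mu(A_t,A'_t)\le\Delta_\mu(A_t,A_{t-1})+\Delta_\mu(A_{t-1},A'_{t-1})+\Delta_\mu(A'_{t-1},A'_t)\le\rho+\rho+3\rho .
\]
Also $|\mu_{A_t}(f)-\mu_{A'_t}(f)|\le\eta+2\eta+\eta=\rho/2$ for every $f\in\cF$. Lemma~\ref{lem:rigid} now gives the bound for $t$.

It follows that $\E_\mu\|\dir(A_Rx)-\dir(A'_Rx)\|\le\rho+2\zeta\le3\rho/2$. By Markov's inequality, this distance is below $\sqrt\kappa/2$ outside a set of $\mu$-measure $3\rho/\sqrt\kappa\le\alpha$. We also have $\|q(u)-u\|\le\zeta<\sqrt\kappa/2$. Combining this with the margin in Lemma~\ref{lem:path}, outside a set of $\mu$-measure $2\alpha$,
\[
\sgn\ip{q(u)}{A'_Rx}=\sgn\ip{u}{A_Rx}=\sgn\ip wx .
\]
Since $\cD_\cX\le2\mu$, the output has disagreement at most $4\alpha$ with $h_w$. Adding $\dis(h,h_w;\cD_\cX)$ and the failure probability gives $6\alpha$. The scheme follows from Lemma~\ref{lem:reduction} after rescaling $\alpha$.
\end{proof}

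\subsection{Proof of Lemma~\ref{lem:path}}\label{sec:path}

The Cholesky factorization $\Sigma=A^{-1}A^{-\top}$ is a smooth bijection between frames $A$ and positive definite matrices $\Sigma$. We have $\|Ax\|^2=x^\top\Sigma^{-1}x$, so $A$ is spread exactly when
\begin{equation}\label{eq:spread}
\E_\mu\left[\frac{xx^\top}{x^\top\Sigma^{-1}x}\right]\succeq\kappa\Sigma .
\end{equation}
The quantity $1/(x^\top\Sigma^{-1}x)=\min\{v^\top\Sigma v:\ip vx=1\}$ is concave in $\Sigma$. Hence the solutions of \eqref{eq:spread} form a convex set. This set contains $I$, because $\mu$ gives each $e_i$ mass at least $1/(2d)\ge\kappa$.

\paragraph{The endpoint: }
Put $z=x/\ip wx$. The assumption on $w$ implies that every $w_i$ is nonzero. Choose a set $\Omega$ that contains $e_1,\dots,e_d$, has $\mu(\Omega)\ge1-\alpha/2$, and on which $z$ is bounded. Define
\[
F(\Sigma)=\frac1\kappa\,\E_\mu\left[\ind_\Omega(x)\,\frac{zz^\top}{1+z^\top\Sigma^{-1}z}\right].
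\]
The map $F$ is continuous, bounded, and monotone for $\preceq$. Moreover,
$F(I)\succeq\frac1{2d\kappa}\sum_i e_ie_i^\top/(1+w_i^2)\succeq I$.
So the iterates of $F$, started at $I$, increase to a fixed point $\Sigma$. Let $A$ be its frame. The equation $F(\Sigma)=\Sigma$ has three consequences.

First, it implies \eqref{eq:spread}. Second, multiplying by $\Sigma^{-1}$ and taking traces gives
$\E_\mu[\ind_\Omega\|Az\|^2/(1+\|Az\|^2)]=\kappa d=\alpha/4$.
Hence $\|Az\|\le1$ outside a set of $\mu$-measure $\alpha$. Third, since $\ip wz=1$, we have $\|A^{-\top}w\|^2=w^\top\Sigma w\le1/\kappa$. Therefore, whenever $\|Az\|\le1$, the vector $u=\dir(A^{-\top}w)$ satisfies
\[
|\ip u{\dir(Ax)}|=\frac1{\|A^{-\top}w\|\,\|Az\|}\ge\sqrt\kappa .
\]

\paragraph{The path: }
For $s\in[0,1]$, let $A(s)$ be the frame of $\Sigma_s=(1-s)I+s\Sigma$. By convexity, every $A(s)$ is spread. Fix $x\ne0$ and let $g_i(s)=\sum_{j\le i}(A(s)x)_j^2$. By triangularity, $g_i(s)$ is the quadratic form of the inverse of the leading $i\times i$ block of $\Sigma_s$, evaluated at $(x_1,\dots,x_i)$. It is thus a rational function of $s$ of degree at most $d$.

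The square of the $i$th coordinate of $\dir(A(s)x)$ is $(g_i-g_{i-1})/g_d$, which has degree at most $3d$. This coordinate is continuous with values in $[-1,1]$, and is either constant or takes each value at most $3d$ times. Its total variation is therefore at most $6d$. So the curve $s\mapsto\dir(A(s)x)$ has length at most $6d^2$, for every $x$.

By dominated convergence, the $\mu$-expected length of this curve over $[0,s]$ is continuous in $s$. Cut $[0,1]$ into $R$ intervals, each of expected length at most $\rho/2$, and let $A_0,\dots,A_R$ be the frames at their endpoints. Then $\Delta_\mu(A_{t-1},A_t)\le\rho/2+2\zeta\le\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{sec:rigid}

The matrix $A'A^{-1}$ can have an arbitrarily large condition number even when $\Delta_\mu(A,A')$ is small. The following structure takes the place of a bound on it.

\begin{defn}
A frame $B$ is \emph{tame} if $\R^d=V_1\oplus\dots\oplus V_k$ for nonzero $B$-invariant subspaces $V_j$, whose associated projections satisfy $\|P_j\|\le\Gamma$, and there are positive numbers $\underline s_j\le\overline s_j$ such that
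\[
\underline s_j\|v\|\le\|Bv\|\le\overline s_j\|v\|\ \text{ for }v\in V_j,\qquad \overline s_j\le K\underline s_j,\qquad \underline s_j\ge4\overline s_{j+1}\ \text{ for } j<k.
\]
\end{defn}

We use two claims, whose proofs follow the proof of the lemma.

\begin{claim}\label{clm:tame}
Let $z$ be a random unit vector with $\E[zz^\top]\succeq\kappa I$. Every frame $B$ with $\E\|\dir(Bz)-z\|\le6\rho$ is tame.
\end{claim}

\begin{claim}\label{clm:orbit}
Let $B$ be tame. If unit vectors $z_0,\dots,z_N$ satisfy $\|z_{t+1}-\dir(Bz_t)\|\le\zeta$ for all $t<N$, then $\sum_{t<N}\|z_{t+1}-z_t\|\le W-1$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
For a frame $B$, let $G_B$ be the directed graph on $Q$ whose edges are the pairs $(q(z),q(Bz))$ for unit vectors $z$. Loops are allowed, and an edge $(v,v')$ has length $\|v-v'\|$.

There are few such graphs. The graph $G_B$ is determined by the set of sign patterns of $z$ against the $2|\cC|$ vectors $a$ and $B^\top a$, for $a\in\cC$. By Fact~\ref{fact:om}, it is determined by the signs of at most $(2|\cC|)^d$ polynomials of degree at most $d$ in the entries of $B$. By Fact~\ref{fact:signs}, the logarithm of the number of graphs is $O(d^3\log|\cC|)\le\poly(d/\alpha)$.

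Let $B$ be tame, and let $v_0,\dots,v_N$ be a walk in $G_B$. For $t<N$, choose a unit vector $z_t$ with $q(z_t)=v_t$ and $q(Bz_t)=v_{t+1}$, and put $z_N=v_N$. The vectors $z_{t+1}$ and $\dir(Bz_t)$ lie in one cell, so Claim~\ref{clm:orbit} applies. The walk thus has length at most $W-1+2N\zeta\le W$. Every vertex has an outgoing edge, so shorter walks also have length at most $W$. It follows that a walk with any number $t$ of edges has length at most $W+tW/N$. Define
\[
f_B(v)=\sup\Big\{\text{length}(\omega)-\frac WN\cdot\#\text{edges}(\omega):\ \omega\text{ is a walk in }G_B\text{ starting at }v\Big\},
\]
allowing the empty walk. Then $f_B$ takes values in $[0,W]$ and depends only on $G_B$. Prepending an edge to a walk shows that, for every unit vector $z$,
\begin{equation}\label{eq:potential}
\|q(z)-q(Bz)\|\le \frac WN+f_B(q(z))-f_B(q(Bz)).
\end{equation}
Let $\cF=\{f_B:B\text{ is tame}\}$. It has the required size.

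Given $\mu,A,A'$ as in the lemma, put $B=A'A^{-1}$ and $z=\dir(Ax)$ with $x\sim\mu$. Then $\E\|\dir(Bz)-z\|\le5\rho+2\zeta\le6\rho$, so $B$ is tame by Claim~\ref{clm:tame}. Take expectations in \eqref{eq:potential} and use $W/N\le\rho/2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:tame}]
Let $Y$ be the compact set of unit vectors $y$ with $\|\dir(By)-y\|\le1/(4\chi)$. By Markov's inequality, $\Pr[z\notin Y]\le24\chi\rho=\kappa/2$. Hence, for every unit vector $v$, some $y\in Y$ has $|\ip vy|\ge\sqrt{\kappa/2}$.

Choose a $d\times d$ matrix $Z$ with columns in $Y$ that maximizes $|\det Z|$. By Cramer's rule, each $y\in Y$ is a combination of these columns with coefficients in $[-1,1]$. So $\sqrt d\,\|Z^\top v\|\ge\sqrt{\kappa/2}$ for every unit $v$. This gives $\|Z^{-1}\|\le\sqrt{2d/\kappa}$ and $\|Z\|\|Z^{-1}\|\le\chi$.

Write $BZ=Z'\Lambda$, where $Z'$ has unit columns and $\Lambda$ is diagonal with entries $\lambda_i>0$. Then $\|Z'-Z\|\le\sqrt d/(4\chi)$, and so
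\[
Z^{-1}BZ=(I+E)\Lambda,\qquad E=Z^{-1}(Z'-Z),\qquad\|E\|\le1/4 .
\]
Let $\xi\ne0$ be a complex number whose modulus lies in none of the intervals $(\lambda_i/2,2\lambda_i)$. Then $|\xi-\lambda_i|\ge\max(|\xi|,\lambda_i)/2$ for all $i$. Thus $\|\Lambda(\xi-\Lambda)^{-1}\|\le2$ and $\|(\xi-\Lambda)^{-1}\|\le2/|\xi|$. From the factorization
$\xi-(I+E)\Lambda=\big(I-E\Lambda(\xi-\Lambda)^{-1}\big)(\xi-\Lambda)$,
we conclude that $\xi-B$ is invertible and
\begin{equation}\label{eq:resolvent}
\|(\xi-B)^{-1}\|\le4\chi/|\xi| .
\end{equation}

Sort the $\lambda_i$ in decreasing order, and cut the list wherever two consecutive entries have ratio at least $400\chi^2$. Let $a_j\le b_j$ be the smallest and largest entries of the $j$th group. The annuli $\{a_j/2<|\xi|<2b_j\}$ are disjoint, and together they contain all eigenvalues of $B$. Let $V_j$ be the sum of the generalized eigenspaces for the $j$th annulus, and let $P_j$ be the associated projection. These are real, since the eigenvalues of $B$ are real.

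For $r\in\{-1,0,1\}$ we have $B^rP_j=\frac1{2\pi i}\oint\xi^r(\xi-B)^{-1}d\xi$, where the integral is over the boundary of the $j$th annulus. By \eqref{eq:resolvent}, its norm is at most $4\chi((2b_j)^r+(a_j/2)^r)$. Therefore
\[
\|P_j\|\le8\chi,\qquad\|BP_j\|\le10\chi b_j,\qquad\|B^{-1}P_j\|\le10\chi/a_j .
\]
Take $\underline s_j=a_j/(10\chi)$ and $\overline s_j=10\chi b_j$. The required inequalities follow from $b_j\le(400\chi^2)^{d-1}a_j$ and $a_j\ge400\chi^2b_{j+1}$. They are preserved when zero subspaces, if any, are discarded.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:orbit}]
We first bound the length of exact orbits. We then show that, apart from a few steps, the sequence follows at most $d$ of them.

\emph{Exact orbits.} Fix $v\ne0$, and let $g$ be a standard Gaussian vector. The eigenvalues $\lambda$ of $B$ are positive, so $\ip g{B^tv}=\sum_\lambda p_\lambda(t)\lambda^t$ for real polynomials $p_\lambda$ with $\sum_\lambda(1+\deg p_\lambda)\le d$. By Rolle's theorem and induction, a nonzero function of this form has at most $d-1$ real zeros. So, almost surely, the sequence $\ip g{B^tv}$ changes sign at most $d-1$ times. The probability of a sign change at step $t$ is the angle between $B^tv$ and $B^{t+1}v$, divided by $\pi$. Hence
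\begin{equation}\label{eq:crofton}
\sum_{t\ge0}\|\dir(B^{t+1}v)-\dir(B^tv)\|\le\pi(d-1).
\end{equation}

\emph{Transitions between subspaces.} For a unit vector $z$ and $1\le j<k$, put
\[
M_j^+(z)=\max_{i\le j}\|P_iz\|,\qquad M_j^-(z)=\max_{i>j}\|P_iz\|,\qquad r_j(z)=\frac{M_j^+(z)}{M_j^+(z)+M_j^-(z)} .
\]
Both maxima are $\Gamma$-Lipschitz, and their sum lies in $[1/d,2\Gamma]$. It follows that $r_j$ is $d\Gamma$-Lipschitz on the sphere. Applying $B$ multiplies the odds $r_j/(1-r_j)$ by at least $4$. Let $\theta=1/(4d\Gamma N)$, so that $d\Gamma\zeta\le\theta/8$. Writing $r=r_j(z_t)$, we get
\[
r_j(z_{t+1})\ge\frac{4r}{1+3r}-\frac\theta8 .
\]
For $r\in[\theta,1-\theta]$ we have $\frac{4r}{1+3r}-\frac{2r}{1+r}\ge\frac{r(1-r)}4\ge\frac\theta8$. So in this range the odds at least double at each step. By monotonicity, once $r_j(z_t)$ exceeds $1-\theta$, it stays above $1-\theta$.

Thus the sequence $r_j(z_t)$ is first \emph{low} (below $\theta$), then lies in $[\theta,1-\theta]$ for at most $2\log_2(1/\theta)+1$ indices, and is then \emph{high} (above $1-\theta$). Any of these phases may be empty. Call the step from $t$ to $t+1$ \emph{quiet} if, for every $j$, its endpoints are both low or both high. The other steps form at most $d-1$ intervals and number at most $2d\log_2(2/\theta)$. Their total length is at most $4d\log_2(8d\Gamma N)$.

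\emph{Quiet runs.} The quiet steps form at most $d$ runs. Fix one. Since $r_i(z)$ is nondecreasing in $i$, there is an index $j$ such that, throughout the run, $r_i$ is low for $i<j$ and high for $i\ge j$. Then $\|P_iz_t\|\le2\Gamma\theta$ for every $i\ne j$, so $\|z_t-P_jz_t\|\le1/(2N)$ and $\|P_jz_t\|\ge1/2$. Put $v_t=\dir(P_jz_t)$. Since $P_j$ commutes with $B$, inequality \eqref{eq:dir} gives
\[
\|v_t-z_t\|\le1/N\qquad\text{and}\qquad\|v_{t+1}-\dir(Bv_t)\|\le4\Gamma\zeta .
\]
On the unit sphere of $V_j$, the map $v\mapsto\dir(Bv)$ is $2K$-Lipschitz. Hence the $v_t$ stay within $4\Gamma\zeta(2K)^N\le1/N$ of the exact orbit of the first of them, and the $z_t$ stay within $2/N$ of it. By \eqref{eq:crofton}, all quiet steps together have length at most $d\pi(d-1)+4\le4d^2$. Adding the other steps gives at most $W-1$.
\end{proof}

\section{Private Summaries Beyond Halfspaces}

\begin{cor}\label{cor:nets}
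The following classes over $\R^d$ have $(\eps,0,\alpha,n,m)$-schemes, for $\eps,\alpha\in(0,1)$, with $\eps n$ and $m$ polynomial in $d$, $1/\alpha$ and the parameters listed.
\begin{enumerate}
\item Polynomial threshold functions of any fixed degree.
\item Functions $g(h_1,\dots,h_s)$ of $s$ halfspaces, with $g$ from a finite set $\cG$ (parameters $s$ and $\log|\cG|$). This includes threshold circuits of any depth.
\item Thresholded ReLU networks of any fixed depth, with at most $s$ units per layer and arbitrary real weights (parameter $s$).
\end{enumerate}
\end{cor}
\begin{proof}
By Lemma~\ref{lem:reduction}, it suffices to give codebooks. For the first class, apply Theorem~\ref{thm:half} to the vector of monomials. For the second, concatenate the name of $g$ with codewords for $h_1,\dots,h_s$, each of accuracy $\alpha/s$. In a threshold circuit, the gates above the first layer have Boolean inputs, so $\log|\cG|$ is polynomial in the size of the circuit.

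For the third, regard the output unit as the last layer. Let $a_l(x)\in\{0,1\}^s$ record which units in layer $l$ have nonnegative input. Define $\phi_0(x)=(x,1)$ and $\phi_l(x)=(1,a_l(x))\otimes\phi_{l-1}(x)$. By induction, the input of each unit in layer $l+1$ is a linear function of $\phi_l(x)$. So each coordinate of $a_{l+1}$ is a halfspace over $\phi_l(x)$, which has dimension $(s+1)^l(d+1)$.

Suppose that some codeword lets the decoder produce a map $\phi_l'$ with $\Pr[\phi'_l(x)\ne\phi_l(x)]\le\alpha_l$, where the probability is over its sample and $x$. This is trivial for $l=0$. Take an $(\alpha',b',m')$-codebook for halfspaces, and append the codewords of the $s$ coordinates of $a_{l+1}$ relative to the distribution of $\phi_l(x)$. The decoder applies their rules to the images under $\phi'_l$ of $m'$ fresh points. Except with probability $(m'+1)\alpha_l$, the maps $\phi'_l$ and $\phi_l$ agree on these points and on the test point. So it obtains $\phi'_{l+1}$ with error at most $s\alpha'+(m'+1)\alpha_l$. To reach error $\alpha_{l+1}$, choose $\alpha'=\alpha_{l+1}/(2s)$ and $\alpha_l=\alpha_{l+1}/(2m'+2)$. For fixed depth, all parameters remain polynomial.
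\end{proof}

If we ask only for finite bounds, much less structure is needed. Fix an o-minimal expansion of the real field. Examples are the semialgebraic sets, and the sets definable using polynomials and $\exp$ \cite{Wil96}. A \emph{definable family} is the family of fibers $E_w\subseteq\R^p$, for $w\in\R^k$, of a definable subset of $\R^{k+p}$. We use three standard facts \cite{vdD98}. Definable sets are closed under first-order operations. Members of a definable family of subsets of $\R$ have a uniformly bounded number of boundary points. Every definable family has finite VC-dimension.

\begin{thm}\label{thm:omin}
The class of indicator functions of a definable family is publishable.
\end{thm}
\begin{proof}
Call a definable family $E$ \emph{identifiable} if for every $\alpha>0$ there are $\eta>0$ and finitely many definable families $F^l_w\subseteq(\R^p)^{r_l}$ such that, for all distributions $\nu$ on $\R^p$ and all $w,w'$,
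\[
\max_l\big|\nu^{r_l}(F^l_w)-\nu^{r_l}(F^l_{w'})\big|\le\eta\quad\Longrightarrow\quad\nu(E_w\triangle E_{w'})\le\alpha .
\]
An identifiable family has codebooks. The codeword lists the numbers $\cD_\cX^{r_l}(F^l_w)$, rounded to multiples of $\eta/4$. The decoder splits its sample into disjoint $r_l$-tuples. As each $F^l$ has finite VC-dimension, a sample of size independent of $\cD_\cX$ estimates all the numbers $\cD_\cX^{r_l}(F^l_{w'})$ within $\eta/4$, with probability $1-\alpha$. The decoder outputs any $w'$ whose estimates are within $\eta/2$ of the codeword. Such a $w'$ exists, namely $w$, and each such $w'$ satisfies the premise above. The expected disagreement is at most $2\alpha$, and Lemma~\ref{lem:reduction} applies.

We prove that every definable family is identifiable, by induction on $k$ and for all $p$ at once. The case $k=0$ is trivial. Write $w=(v,t)$ with $t\in\R$. List the boundary points of $\{t:x\in E_{(v,t)}\}$ in increasing order. Pad the list to a fixed length by repeatedly adding $1$ to its last entry, starting from $0$ if it is empty. This gives definable functions $b_1(v,x)<\dots<b_s(v,x)$.

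The set $E_w$ is a fixed Boolean combination of the sets $\{x:t>b_i(v,x)\}$, the sets $\{x:t\ge b_i(v,x)\}$, and $2s+1$ sets that depend only on $v$. The last ones record membership at each $b_i$ and on each complementary interval, and they are identifiable by induction. Boolean combinations preserve identifiability. So it remains to treat $G_w=\{x:t>b(v,x)\}$; the argument for $\ge$ is identical.

Let $K_v=\{(x,x'):b(v,x)<b(v,x')\}$, and write $w'=(v',t')$. If $x\in G_w\setminus G_{w'}$ and $x'\in G_{w'}\setminus G_w$, then $b(v,x)<b(v,x')$ and $b(v',x')<b(v',x)$. Hence $(x,x')\in K_v\setminus K_{v'}$. With $a=\nu(G_w\setminus G_{w'})$ and $a'=\nu(G_{w'}\setminus G_w)$, we obtain
\[
\nu(G_w\triangle G_{w'})\le|a-a'|+2\sqrt{aa'}\le|\nu(G_w)-\nu(G_{w'})|+2\sqrt{\nu^2(K_v\triangle K_{v'})} .
\]
The family $K$ has $k-1$ parameters, so it is identifiable. Its auxiliary families, applied to the product distribution $\nu^2$, together with $G$ itself, show that $G$ is identifiable.
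\end{proof}

This argument can square the required precision with every parameter. The polynomial bound of Theorem~\ref{thm:half} does not follow from it.

\section{Which Classes Are Publishable?}

Both results of this section view the law of a summary as a vector. For laws $P,P'$, let $\|\sqrt P-\sqrt{P'}\|$ be the $L_2$ distance between the square roots of their densities with respect to a common dominating measure. It is at least $\tv(P,P')$, and its square is convex in each argument.

Fix an $(\eps,\delta)$-private publisher $\cA$ with sample size $n$. For a list $S$ of examples, let $P_S$ be the law of $\cA$ applied to $n$ independent uniform draws from $S$. The next lemma is a form of privacy amplification by sampling. We prove it in Appendix~\ref{app:hell}.

\begin{lem}\label{lem:hell}
If $S,S'$ are lists of length $N\ge2$ that differ in one entry, then
\[
\|\sqrt{P_S}-\sqrt{P_{S'}}\|^2\le\frac{\tau_N}{N},\qquad\text{where }\ \tau_N=8n\delta+\frac{32e^{2\eps}n^2}{N}.
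\]
\end{lem}

\subsection{Codebooks are necessary, and pure privacy suffices}

\begin{thm}\label{thm:equiv}
Let $\cX$ be countable and $\vc(\cH)=d\ge1$. Suppose $\cH$ has a $(1,\delta,\alpha,n,\infty)$-scheme in the realizable setting, with $\delta\le10^{-4}/n$. Then $\cH$ has a random $(21\alpha,b,m)$-codebook with
\[
b=O\big(d\log(2nd)+\log(1/\alpha)\big)\qquad\text{and}\qquad m=O(n^2b).
\]
Hence, for every $\eps\in(0,1]$, it has an agnostic $(\eps,0,63\alpha,n',m)$-scheme with $n'\le\poly(n,d,1/\alpha)/\eps$.
\end{thm}

The proof uses the known principle that a private algorithm behaves alike on independent samples from one distribution \cite{BGH23,GKK23}, followed by random-hyperplane hashing \cite{Cha02}.

\begin{proof}
Let $N=2\cdot10^6n^2$, so that $\tau_N\le10^{-3}$. For $U\in\cX^N$ and $h\in\cH$, let $\Psi(U,h)=\sqrt{P_S}$, where $S$ is $U$ labeled by $h$. Since $\cX$ is countable, these are countably many unit vectors in one Hilbert space.

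Fix $\cD_\cX$, let $U,U'\sim\cD_\cX^N$ be independent, and put $\psi_h=\sqrt{\E_U[\Psi(U,h)^2]}$. Lemma~\ref{lem:hell} and the Efron--Stein inequality, summed over an orthonormal basis, give $\E\|\Psi(U,h)-\Psi(U',h)\|^2\le\tau_N$. By convexity, $\E\|\Psi(U,h)-\psi_h\|^2\le\tau_N$. So for every $h\in\cH$,
\begin{equation}\label{eq:conc}
\Pr_U\big[\|\Psi(U,h)-\psi_h\|\le0.1\big]\ge0.9 .
\end{equation}

The law $\psi_h^2$ is within total variation $n^2/N$ of the law of $\cA$ on $n$ i.i.d.\ points labeled by $h$, because the $n$ draws from $U$ repeat an index with at most this probability. The given decoder lands within $10\alpha$ of the target with probability at least $0.9$. It therefore distinguishes two targets at distance more than $20\alpha$ with advantage $0.8$. Thus
\begin{equation}\label{eq:sep}
\dis(h,h';\cD_\cX)>20\alpha\quad\Longrightarrow\quad\|\psi_h-\psi_{h'}\|\ge0.7 .
\end{equation}

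To draw the codebook, take independent centered Gaussian processes $g_1,\dots,g_b$ on the Hilbert space, with covariance equal to the inner product. Let $\hash(\psi)=(\sgn g_i(\psi))_{i\le b}$. For two unit vectors, each bit differs with probability equal to their angle divided by $\pi$. For $c\in\{-,+\}^b$, the rule $\dec_c$ splits $T$ into $J$ blocks $U_1,\dots,U_J$ of size $N$. It \emph{accepts} $h'\in\cH$ if, for at least half of the blocks, $\hash(\Psi(U_j,h'))$ differs from $c$ in at most $0.05b$ bits. It outputs an accepted hypothesis if there is one.

Given a target $h$, consider $c=\hash(\psi_h)$. For suitable $b,J=O(d\log(2nd)+\log(1/\alpha))$, the following three events hold together with probability at least $1-\alpha$.
\begin{enumerate}[label=(\alph*)]
\item For all $j$ and $h'$, the fraction of bits in which $\hash(\Psi(U_j,h'))$ differs from $c$ is within $0.01$ of its expectation given $T$. Indeed, by Sauer's lemma there are at most $J(eN)^d$ such vectors, and Hoeffding's inequality applies to each.
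\item For all $h'$, the fraction of blocks with $\|\Psi(U_j,h')-\psi_h\|\le0.2$ is within $0.1$ of its expectation. This is Fact~\ref{fact:uc}, as $\cH$ labels any $2J$ blocks in at most $(2eJN)^d$ ways.
\item At least half of the blocks have $\|\Psi(U_j,h)-\psi_h\|\le0.1$. This follows from \eqref{eq:conc}.
\end{enumerate}
Unit vectors at distance at most $0.1$ have angle less than $0.04\pi$. So $h$ is accepted, by (a) and (c). If $h'$ is accepted, then (a), (b) and $0.06\pi<0.2$ give $\Pr_U[\|\Psi(U,h')-\psi_h\|\le0.2]\ge0.4$. Together with \eqref{eq:conc} for $h'$, this gives $\|\psi_h-\psi_{h'}\|\le0.3$. By \eqref{eq:sep}, $\dis(h,h';\cD_\cX)\le20\alpha$. The expected disagreement is therefore at most $21\alpha$. The last statement follows from Lemma~\ref{lem:reduction}.
\end{proof}

\begin{cor}
A class of Littlestone dimension $\ell\ge1$ over a countable domain has, for all $\eps,\alpha\in(0,1)$, an $(\eps,0,\alpha,n,m)$-scheme with $\eps n,\,m\le\poly(\ell/\alpha)$.
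\end{cor}
\begin{proof}
By \cite[Theorem 1]{MY26}, the class has a $(1,\delta)$-private realizable learner, with error and failure probability $\alpha$, that uses $O(\frac\ell\alpha\log\frac{2\ell}{\alpha\delta})$ examples. A learner is a scheme whose decoder ignores $T$. Choose $\delta$ to be a small enough inverse polynomial in $\ell/\alpha$, apply Theorem~\ref{thm:equiv} with $d\le\ell$, and rescale $\alpha$.
\end{proof}

\subsection{A class of VC-dimension two that is not publishable}

\begin{thm}\label{thm:lower}
There is a class $\cH$ of VC-dimension two over a countable domain such that every $(\eps,\delta,\alpha,n,\infty)$-scheme for $\cH$ in the realizable setting, with $\eps$ and $n$ finite, has
\[
\alpha\ge\tfrac12-6\sqrt{n\delta}.
\]
\end{thm}

The analyst will see two paths in a graph, one labeled $1$ and the other labeled $0$, and the summary will not tell her which is which. We need a finite Hilbert-space form of the concentration inequality of \cite{KR08}. A proof is included in Appendix~\ref{app:kr}.

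\begin{lem}\label{lem:kr}
Fix $N\ge1$ and $\xi,\theta>0$, and let $L$ be sufficiently large. Suppose that unit vectors $\Psi_I$ in a real Hilbert space, indexed by the $N$-element subsets $I$ of $\{1,\dots,L\}$, satisfy $\|\Psi_I-\Psi_{I'}\|^2\le\xi/N$ whenever $|I\setminus I'|=1$. Then there are $I,I'$ with $\max I<\min I'$ and $\ip{\Psi_I}{\Psi_{I'}}>1-\xi-\theta$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $L\ge2$, take a finite regular graph $G_L$ with degree at least $L^2$, at least $L^3$ vertices, and girth greater than $2L$, whose random walk has all nontrivial eigenvalues in $[-2/L,2/L]$. The non-bipartite Ramanujan graphs of \cite{LPS88} provide such graphs. Let $\cX$ be the disjoint union of their vertex sets. Let $\cH$ consist of the indicator functions of paths with at most $L$ vertices in $G_L$, over all $L$.

Two adjacent vertices are shattered. Now suppose that $x,x',x''$ lie in this order on one of the paths. By the girth condition, every path in the class that contains $x$ and $x''$ also contains $x'$. So no three points are shattered, and $\vc(\cH)=2$.

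\emph{The distributions.} Fix a scheme, an integer $N$ and $\theta>0$. Put $\xi=2\tau_{2N}$, and let $L$ be large. Let $v=(v_1,\dots,v_L)$ and $v'=(v_1',\dots,v'_L)$ be independent stationary random walks on $G_L$. Call the pair \emph{good} if neither walk backtracks and the walks share no vertex. This fails with probability at most $2L/L^2+L^2/L^3=3/L$.

For an $N$-element set $I$, let $S_I(v,v')$ be the list of the $2N$ examples $(v_i,1),(v'_i,0)$ with $i\in I$. Let $\cD_I(v,v')$ be uniform on this list. If the pair is good, both $\cD_I(v,v')$ and $\cD_I(v',v)$ are realizable. The law of the summary under $\cD_I(v,v')$ is $P_{S_I(v,v')}$. Denote its square root by $\Psi_I(v,v')$.

\emph{The summary barely depends on the walks.} Regard $\Psi_I$ as a unit vector in the Hilbert space of vector-valued functions of $(v,v')$, with the inner product averaged over the walks. Replacing one element of $I$ changes two entries of $S_I$. By Lemma~\ref{lem:hell} and the triangle inequality, this moves $\Psi_I$ by a squared distance of at most $4\tau_{2N}/(2N)=\xi/N$. Lemma~\ref{lem:kr} gives $I,I'$ with $\max I<\min I'$ and
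\[
\E\ip{\Psi_I(v,v')}{\Psi_{I'}(v,v')}>1-\xi-\theta .
\]
The pairs $(v_i,v'_i)$ form a stationary reversible Markov chain, whose nontrivial eigenvalues also lie in $[-2/L,2/L]$. The vector $\Psi_I$ depends on times up to $i=\max I$, and $\Psi_{I'}$ depends on later times. Conditioning on the states at times $i$ and $i+1$ shows that their covariance is at most $2/L$. That is,
\[
\E\ip{\Psi_I}{\Psi_{I'}}\le\ip{\E\Psi_I}{\E\Psi_{I'}}+2/L\le\|\E\Psi_I\|+2/L .
\]
With $\xi'=\xi+\theta+2/L$, it follows that $\E\|\Psi_I-\E\Psi_I\|^2=1-\|\E\Psi_I\|^2\le2\xi'$. Since $(v',v)$ has the same law as $(v,v')$,
\[
\E\,\tv\big(P_{S_I(v,v')},P_{S_I(v',v)}\big)\le\E\|\Psi_I(v,v')-\Psi_I(v',v)\|\le\sqrt{8\xi'} .
\]

\emph{Conclusion.} The distributions $\cD_I(v,v')$ and $\cD_I(v',v)$ have the same marginal and opposite labels. The errors of any classifier on them add up to one. So the expected errors of the scheme on them add up to at least one minus the total variation distance between the two laws of the summary. For good pairs, this sum is at most $2\alpha$. Averaging over the walks gives $2\alpha\ge1-\sqrt{8\xi'}-3/L$. Let $L\to\infty$, then $\theta\to0$, then $N\to\infty$. Then $\xi'\to16n\delta$, so $\alpha\ge\frac12-\sqrt{32n\delta}$.
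\end{proof}

\begin{remark}
Any number of queries about the class of Theorem~\ref{thm:lower} can be answered by the universal algorithm of \cite{NB20} from $\tilde O(1/(\eps\alpha^2))$ private examples. For general VC classes, it is therefore necessary to keep some secret information about the training set until queries, or other public data, arrive.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:hell}}\label{app:hell}

Let $\pi_k$ be the probability that the differing entry is drawn exactly $k$ times, and let $P_k$ be the law of the output on $S$ given this event. The law $P_0$ is the same for $S$ and $S'$. We have $1-\pi_0\le n/N$ and $\sum_{k\ge2}\pi_k\le n^2/N^2$.

When $k=1$, replace the one occurrence of the differing entry by a uniformly random other entry. The resulting dataset is a neighbor, and it is distributed as in the case $k=0$. Hence $P_1(O)\le e^\eps P_0(O)+\delta$ for every event $O$. So the measure $P_1'=\min(P_1,e^\eps P_0)$ has mass at least $1-\delta$.

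Let $P'=\pi_0P_0+\pi_1P_1'$. The measure $P_S-P'$ is nonnegative, with mass at most $n\delta/N+n^2/N^2$. Since $(\sqrt a-\sqrt b)^2\le|a-b|$,
\[
\|\sqrt{P_S}-\sqrt{P'}\|\le\sqrt{n\delta/N}+n/N .
\]
The density of $P'$ with respect to $P_0$ is within $e^\eps n/N$ of $1$, so $\|\sqrt{P'}-\sqrt{P_0}\|\le e^\eps n/N$. The same bounds hold for $S'$. Therefore
\[
\|\sqrt{P_S}-\sqrt{P_{S'}}\|\le2\sqrt{n\delta/N}+4e^\eps n/N ,
\]
and the lemma follows from $(a+b)^2\le2a^2+2b^2$. \qed

\section{Proof of Lemma~\ref{lem:kr}}\label{app:kr}

Suppose there are counterexamples for arbitrarily large $L$. Pass to a subsequence along which every inner product converges. The limit is a positive semidefinite kernel. It therefore defines unit vectors $\Psi_I$, indexed by all $N$-element subsets of $\mathbb N$, that satisfy the same distance bound and
\begin{equation}\label{eq:far}
\ip{\Psi_I}{\Psi_{I'}}\le1-\xi-\theta\qquad\text{whenever }\max I<\min I' .
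\end{equation}
Take all limits along a fixed nonprincipal ultrafilter on $\mathbb N$, using the weak topology for vectors. For $i_1<\dots<i_N$, define
\[
f_N(i_1,\dots,i_N)=\Psi_{\{i_1,\dots,i_N\}},\qquad f_{j-1}(i_1,\dots,i_{j-1})=\lim_if_j(i_1,\dots,i_{j-1},i).
\]
Fix $i_1,\dots,i_{j-1}$ and omit them from the notation. The norm is weakly lower semicontinuous. So $\|f_j(i)-f_j(i')\|^2\le\xi/N$ for all $i,i'>i_{j-1}$, and hence $\|f_j(i)-f_{j-1}\|^2\le\xi/N$. Since $f_j(i)-f_{j-1}$ tends weakly to zero,
\[
\lim_i\|f_j(i)\|^2=\|f_{j-1}\|^2+\lim_i\|f_j(i)-f_{j-1}\|^2\le\|f_{j-1}\|^2+\xi/N .
\]
Downward induction from $\|f_N\|=1$ gives $\|f_0\|^2\ge1-\xi$. On the other hand, take limits in \eqref{eq:far} over the elements of $I'$ and then those of $I$, from the largest to the smallest. This gives $\|f_0\|^2\le1-\xi-\theta$, a contradiction. \qed

\end{document}
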